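# Recovering a single controlled risk surface under positivity violations: worst-case bounds of optimal order for multiple immune markers

Claude

*Autonomous unpublished manuscript*

**Abstract**: The controlled risk curve is a main product of an immune correlates analysis. In antigen-experienced populations it is not identified, because participants cannot attain marker levels below their baseline. Weighted controlled effects restore identification by comparing two levels among the participants who can attain both, but each comparison then refers to a different population. In this article, we determine how accurately one surface in $m$ markers can represent all of these comparisons. Suppose that each level of interest is attainable by at least a fraction $q$ of the population, and that per-unit marker effects differ by at most $\varepsilon$ between covariate strata that can attain the levels compared. When markers are restricted only from below, an explicit surface reproduces every within-stratum contrast with per-unit error at most $2\varepsilon\{1+\log(1/q)\}$, for any $m$. For $m\ge2$, every surface has error at least $(\varepsilon/6)\log(1/q)$ in the worst case. We then allow arbitrary closed attainable sets. On any convex region of such levels, we construct a linear rule that is exact under homogeneous effects and amplifies departures from a common surface by a factor of order at most $m\{1+\log(1/q)\}$. This order in $q$ is optimal in the worst case for $m\ge2$. When markers are restricted only from below, the optimal worst-case factor is $1$ for one marker, bounded for two, and of order $\log(1/q)$ for three or more. For markers recorded on a dilution grid, we also give a root-$n$ estimator of the first surface under standard nuisance conditions.

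## 1 Introduction

### 1.1 Immune correlates; controlled risk; positivity

An immune correlate of protection lets investigators judge a vaccine from the immune responses it elicits. In the controlled effects framework of Gilbert et al. (2023), the link between response and disease is the controlled risk: the risk that would be seen if everyone were vaccinated and had their marker set to a given level. With several markers, such as neutralizing titers against different strains, controlled risk is a surface. Any two response profiles can be compared by reading two values from it.

Identification of this surface requires that every participant can attain every level. He and Zhang (2026) pointed out that this fails in antigen-experienced populations, where a post-vaccination titer rarely falls below its baseline value. Building on propensity score trimming (Crump et al., 2009; Branson et al., 2023), they proposed comparing two levels among participants likely to attain both. Each such doubly trimmed comparison is a causal contrast. However, their trimmed risks at different levels cannot be compared with one another (their Remark 1), and they name the changing target population as a limitation. This leaves open how much of the controlled risk surface can be recovered.

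### 1.2 From pairwise contrasts to a single surface

One line of work avoids the question by changing the intervention. McClean et al. (2024) construct parameters that remain comparable across many treatments under a weakened positivity condition, and Bao and Schomaker (2025) replace infeasible doses by feasible ones. A second line bounds outcomes at unsupported levels through assumptions that extend beyond the support (Koo et al., 2026; see also arXiv:2612.48845 for multivariate treatments). We make no assumption about an outcome at a level that a participant cannot attain.

With a single marker, one can add up local contrasts along the marker axis. This idea underlies accumulated local effects (Apley and Zhu, 2020) and the integral estimator of Zhang et al. (2024). With several markers the sum depends on the path, as it does for chained price indices (Hulten, 1973). A working regression model does return one surface, but its contrasts can mix the effects of different treatments (Goldsmith-Pinkham et al., 2024). To our knowledge, the smallest achievable error has not been characterized in terms of overlap.

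In this paper, we answer two questions, up to constants and in the worst case over populations.

First, if strata nearly agree wherever they can be compared, does one surface nearly agree with all of them? When markers are restricted only from below, the loss is logarithmic in the overlap. When they also have upper limits, the loss can be exponentially larger.

Second, if a good common surface exists, how closely can a linear rule recover it? Here, on a convex region, the loss is at most logarithmic for every pattern of positivity violation. The proof treats a smoothing bandwidth as one more marker. This turns an arbitrary violation into the unidirectional kind studied by He and Zhang (2026).

Section 2 introduces notation and the proposed surface. Sections 3 and 4 answer the two questions, Section 5 treats estimation, and Section 6 discusses limitations. All proofs are in the Supplemental Materials.

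## 2 Notation and estimand

### 2.1 Attainable levels and doubly trimmed contrasts

Fix a vaccine arm $A=a$. Let $S\in\mathcal S=[0,1]^m$ denote the post-vaccination markers, for example rescaled log titers, and let $Y$ be a binary endpoint. The baseline covariates $X$ include the baseline markers $B$. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. The symbols $\le$, $\wedge$ and $\vee$ act coordinatewise.

Participants in stratum $x$ can attain the levels in a closed set $D_x\subseteq\mathcal S$. This may be the conditional support of $S$, or the closure of the set where its conditional density exceeds a trimming threshold. We assume that $D_X$ is a random closed set, and call the law of $X$ together with the sets $D_x$ a *design*. Define
$$
p(s)=P(s\in D_X),\qquad p(s,s')=P(s,s'\in D_X),\qquad \Omega_q=\{s:p(s)\ge q\}.
$$

For $s\in D_x$, let $r(s,x)=\mathbb E\{Y(a,s)\mid X=x\}$. Under consistency, randomization, sequential ignorability and continuity in $s$, it is identified by $\mathbb E(Y\mid A=a,S=s,X=x)$. We work with $f=\log r$ for relative risks, or with $f=r$ for risk differences. We assume that $f$ is bounded and jointly measurable. It is left undefined outside $D_x$.

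The stratum-specific contrast and the doubly trimmed contrast are
$$
\Delta_x(s,s')=f(s',x)-f(s,x),\qquad
\theta(s,s')=\mathbb E\{\Delta_X(s,s')\mid s,s'\in D_X\},
$$
where the latter requires $p(s,s')>0$. The *heterogeneity* of $f$ is the smallest $\varepsilon$ such that
$$
|\Delta_x(s,s')-\Delta_{x'}(s,s')|\le\varepsilon\|s'-s\|
\quad\text{for all }x,x'\text{ and all }s,s'\in D_x\cap D_{x'}. \tag{1}
$$
Condition (1) involves only attainable levels. It does not restrict differences in overall risk between strata.

Two kinds of design are of particular interest.

* **(U) Unidirectional.** If $s\in D_x$ and $s\le s'\in\mathcal S$, then $s'\in D_x$. The leading example is $D_x=\{s:s\ge b\}$, where $b$ is the baseline level.
* **(T) Two-sided.** Each $D_x$ is a box $\{s:b(x)\le s\le\bar b(x)\}$. For some $h_0>0$, $p(s,s')\ge q$ whenever $\|s-s'\|\le h_0$. In particular, $\Omega_q=\mathcal S$.

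### 2.2 The chain-linked surface

Starting at $s$, raise all markers together in steps of size $h$:
$$
y_k(s)=(s+kh\mathbf 1)\wedge\mathbf 1,\qquad k=0,1,\dots
$$
The *chain-linked surface* adds the doubly trimmed contrasts along this path:
$$
R_h(s)=-\sum_{k\ge0}\theta\{y_k(s),y_{k+1}(s)\},\qquad R(s)=\lim_{j\to\infty}R_{2^{-j}}(s). \tag{2}
$$
The sum has finitely many nonzero terms. It is defined under (U) whenever $p(s)>0$, and under (T) whenever $h\le h_0$. Theorem 1 shows that the limit exists when $\varepsilon<\infty$.

### 2.3 Interpretation

We call $f$ *homogeneous* if $f(s,x)=g(s)+c(x)$ for a Lipschitz function $g$ on $\mathcal S$ and a bounded measurable $c$. On the log scale, all strata then share the same relative risks. In this case $R=g-g(\mathbf 1)$.

Under (U), $R(s)+\mathbb Ef(\mathbf 1,X)$ equals $\mathbb Ef(s,X)$ at every level with $p(s)=1$, whether or not $f$ is homogeneous. With $f=r$, this shifted surface therefore extends the usual controlled risk beyond the levels where positivity holds.

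To relate $R$ to weighted controlled relative vaccine efficacy, take $f=\log r$. Let $\omega\ge0$ be a weight that vanishes unless both $s$ and $s'$ are attainable. Then
$$
\log\frac{\mathbb E\{\omega(X)r(s',X)\}}{\mathbb E\{\omega(X)r(s,X)\}} \tag{3}
$$
lies between the infimum and supremum of $\Delta_x(s,s')$ over the strata that attain both levels. Any error bound that holds in every stratum thus holds for (3). This covers the unsmoothed within-arm estimand of He and Zhang (2026), at any threshold whose trimmed sets lie inside the sets $D_x$.

## 3 Accuracy of a single surface

Theorem 1 compares the chain-linked surface with every stratum at once.

**Theorem 1.** *Suppose that $f$ has heterogeneity $\varepsilon<\infty$, and let $s\le s'$. Under (U), assume $p(s)>0$ and put $\Lambda=\log\{1/p(s)\}$. Under (T), assume $h\le h_0$ and put $\Lambda=2/q$. For every $x$ with $s,s'\in D_x$,*
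$$
|R_h(s')-R_h(s)-\Delta_x(s,s')|
\le\varepsilon\|s'-s\|+\varepsilon\Lambda h\left\lceil\frac{\|s'-s\|}{h}\right\rceil. \tag{4}
$$
*The limit in (2) exists, and*
$$
|R(s')-R(s)-\Delta_x(s,s')|\le\varepsilon(1+\Lambda)\|s'-s\|. \tag{5}
$$
*For arbitrary $s,s'\in D_x\cap\Omega_q$, the left side of (5) is at most $2\varepsilon\{1+\log(1/q)\}\|s'-s\|$ under (U), and at most $2\varepsilon(1+2/q)\|s'-s\|$ under (T).*

Under (U), $p(s)$ is exactly the size of the doubly trimmed population for the pair $s\le s'$. If that population is 10% of the trial, the factor $1+\Lambda$ is about $3.3$. If it is 1%, the factor is about $5.6$. The bound does not otherwise depend on the number of markers or on the law of $X$.

Theorem 2 shows that neither order can be improved by any choice of surface. The obstruction is that doubly trimmed contrasts need not sum to zero around a loop.

**Theorem 2.** *Let $m\ge2$, $0<q\le1/2$ and $\varepsilon>0$. There exist a design with $D_x=\{s:s\ge b(x)\}$, a function $f$ with heterogeneity at most $\varepsilon$, and a loop $w_0,\dots,w_n=w_0$ in $\Omega_q$, with $w_i\ne w_{i+1}$ and $p(w_i,w_{i+1})\ge q/2$, such that*
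$$
\sum_i\theta(w_i,w_{i+1})\ge\kappa\varepsilon\sum_i\|w_{i+1}-w_i\|,\qquad\kappa=\tfrac16\log(1/q). \tag{6}
$$
*There is also a design satisfying (T) for which the same holds with $\kappa=1/(12q)$. In either case, every function $G:\Omega_q\to\mathbb R$ satisfies, for some $i$,*
$$
|G(w_{i+1})-G(w_i)-\theta(w_i,w_{i+1})|\ge\kappa\varepsilon\|w_{i+1}-w_i\|.
$$

**Remark 1.** Adding a common affine function to $f$ changes neither (1) nor (6). The examples can therefore be taken to be log risks that decrease in every marker, in every stratum.

The two theorems also measure how well the markers can serve as a surrogate in the sense of Prentice (1989). Consider two vaccines that act only through the markers and elicit responses $S_0$ and $S_1$ in some target population. The mean log relative risk is then $\mathbb E\,\Delta_X(S_0,S_1)$.

**Corollary 1.** *Under (U), with heterogeneity $\varepsilon<\infty$, every joint law of $(X,S_0,S_1)$ with $S_0,S_1\in D_X\cap\Omega_q$ satisfies*
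$$
\big|\mathbb E\,\Delta_X(S_0,S_1)-\{\mathbb ER(S_1)-\mathbb ER(S_0)\}\big|
\le2\varepsilon\{1+\log(1/q)\}\,\mathbb E\|S_1-S_0\|.
$$
*The target law of $X$ may differ from the trial law used to define $R$. In the first design of Theorem 2, there is such a joint law under which $S_0$ and $S_1$ have the same distribution and*
$$
\mathbb E\,\Delta_X(S_0,S_1)\ge\tfrac{\varepsilon}{6}\log(1/q)\,\mathbb E\|S_1-S_0\|>0 .
$$

Exchanging the two vaccines in this example reverses the effect and leaves both marker distributions unchanged. The lower bound therefore applies to any prediction based on the two marginal marker distributions, even if $f$ is known.

## 4 Arbitrary positivity violations

### 4.1 Linear rules and amplification

In the two-sided example of Theorem 2, no surface is close to all strata. We now suppose that a good common surface exists and ask how well it can be recovered.

Let $\mathrm{Lip}(f)$ be the supremum over $x$ of the Lipschitz constant of $f(\cdot,x)$ on $D_x$. Let $\mathcal L$ be the space of bounded measurable $f$ with $\mathrm{Lip}(f)<\infty$. A *linear rule* on a region $\Omega$ is a linear map $T$ from $\mathcal L$ to functions on $\Omega$, and it may depend on the design. The rule is *exact* if $Tf-g$ is constant whenever $f=g+c$ is homogeneous. Its *amplification* $\|T\|$ is the smallest number such that
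$$
|Tf(s')-Tf(s)|\le\|T\|\,\mathrm{Lip}(f)\,\|s'-s\|\qquad(f\in\mathcal L;\ s,s'\in\Omega).
$$

If every stratum's contrasts are within $\eta$ per unit of those of a Lipschitz surface $g$, an exact rule returns contrasts within $\|T\|\eta$ per unit of those of $g$. A rule whose contrasts are averages of the corresponding stratum contrasts has amplification at most $1$. Amplification above $1$ thus requires negative weights or weights on other comparisons. The trimmed mean $\mathbb E\{f(s,X)\mid s\in D_X\}$ is linear but is not exact in general.

### 4.2 A rule for every design

**Theorem 3.** *Consider any design, and let $\Omega\subseteq\mathcal S$ be a closed convex set on which $p>0$. There is an exact linear rule $T$ on $\Omega$ such that, for all $f\in\mathcal L$ and $s,s'\in\Omega$,*
$$
|Tf(s')-Tf(s)|\le Cm\left\{1+\log\frac1{p(s)\wedge p(s')}\right\}\mathrm{Lip}(f)\,\|s'-s\|, \tag{7}
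$$
*where $C$ is an absolute constant. Moreover, $Tf(s)=\mathbb Ef(s,X)$ whenever $p(s)=1$.*

The attainable sets may have any shape, so Theorem 3 covers trimming by a conditional density. It is not necessary that anyone can attain both $s$ and $s'$.

The rule is built by smoothing. Say that stratum $x$ attains the pair $(s,\rho)$ if it can attain some level in $\Omega$ within distance $\rho$ of $s$. As the bandwidth $\rho$ increases, strata enter and none leave. We chain-link along $\rho$.

For $N$ marker levels, the tree embeddings of Fakcharoenphol et al. (2004) lead to a bound of order $\log N$. Their analysis, which builds on Calinescu et al. (2005), uses a harmonic sum related to Lemma 1 below. That bound diverges for continuous markers, whereas (7) does not involve the number of levels or strata. Averaging at a scale set by the distance to a set is a device from Lipschitz extension theory (Johnson et al., 1986; Lee and Naor, 2005).

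### 4.3 Optimal amplification

Let $W_m(q)$ be the smallest amplification of an exact linear rule on $\mathcal S$, in the worst case over designs with $p\ge q$ on $\mathcal S$. Let $W_m^{U}(q)$ be the same quantity for rules on $\Omega_q$, in the worst case over designs satisfying (U). In both cases the infimum over rules is taken first.

**Theorem 4.** *For $0<q\le1/2$, the following hold with absolute constants $c,C>0$.*

1. *$W_1(q)=W_1^{U}(q)=1$.*
2. *For $m\ge2$, $\ c\log(1/q)\le W_m(q)\le Cm\log(1/q)$.*
3. *$6/5\le W_2^{U}(q)\le12$.*
4. *For $m\ge3$, $\ c\log(1/q)\le W_m^{U}(q)\le6+4\log(1/q)$.*

*The lower bounds in parts 3 and 4 hold for designs with $D_x=\{s:s\ge b(x)\}$.*

Unidirectionality thus postpones the logarithmic loss by exactly one marker. The reason is that the difficult part of $\Omega_q$ is its lower boundary, which has dimension $m-1$. For two markers this boundary is a curve, and contrasts can be added along it without ambiguity.

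**Remark 2.** The lower bounds also constrain nonlinear rules. Suppose that a rule is exact, multiplies Lipschitz constants by at most $W$, and has pointwise directional derivatives at some constant $f_0$ that are linear in the direction. Its derivative at $f_0$ is then an exact linear rule with amplification at most $W$.

## 5 Estimation and inference

Titers are often recorded in dilution steps. Suppose that $B$ and $S$ take values in a fixed grid $\{0,h,2h,\dots,1\}^m$, and that the attainable levels are the grid points $s\ge B$. The proof of (4) then uses only grid points. Hence $R_h$ itself satisfies (5), with $\varepsilon$ computed on the grid.

Let $(X_i,S_i,Y_i)$, $i=1,\dots,n$, be independent observations from arm $a$, with empirical mean $\mathbb P_n$. Put $\pi(y\mid x)=P(S=y\mid A=a,X=x)$ and $f=\log r$. For $y\ge B$, define
$$
\xi(y)=\log r(y,X)+\frac{I(S=y)\{Y-r(y,X)\}}{\pi(y\mid X)\,r(y,X)}.
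$$
Let $\widehat\xi$ be its cross-fitted estimate (Chernozhukov et al., 2018). Writing $y_k=y_k(s)$, set
$$
\widehat R_h(s)=-\sum_k\frac{\mathbb P_n\big[I(B\le y_k)\{\widehat\xi(y_{k+1})-\widehat\xi(y_k)\}\big]}{\mathbb P_nI(B\le y_k)}.
$$

**Proposition 1.** *If $p(s)>0$ and the regularity conditions in Supplemental Material S2 hold, then $\widehat R_h(s)-R_h(s)=\mathbb P_n\varphi_s+o_p(n^{-1/2})$, where*
$$
\varphi_s=-\sum_k\frac{I(B\le y_k)}{p(y_k)}\{\xi(y_{k+1})-\xi(y_k)-\theta(y_k,y_{k+1})\}.
$$
*The estimates at all such grid points are jointly asymptotically normal. The empirical covariance of the plug-in influence functions is consistent for their limiting covariance.*

The weights depend only on $B$, so the remainder contains no squared error of the estimated propensity score. In exchange, the conditions require $\pi$ to be bounded away from zero at the attainable levels of the path.

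## 6 Discussion

Positivity violations do not force an immune correlates analysis to give up a single risk surface. When markers are restricted only from below, linking doubly trimmed contrasts along a common rise in all markers gives a surface whose per-unit error is the heterogeneity times a logarithm of the overlap. A linear rule with logarithmic amplification exists on convex regions under any pattern of violation.

The lower bounds are worst-case statements. They use populations in which no stratum can attain the whole region, as may happen when participants have immunity to different strains and none is naïve to all of them. If some subgroup can attain every level, its average surface has amplification $1$, although it describes that subgroup alone.

Several limitations remain. The causal interpretation relies on sequential ignorability. The heterogeneity $\varepsilon$ is a supremum, and both it and the path in (2) depend on how the markers are scaled. We have determined orders but not optimal constants. Finally, Proposition 1 covers only the unidirectional case on a grid; we have not developed inference for continuous markers or for the rule of Theorem 3.

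---

# Supplemental Materials

## S1 Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line.

### S1.1 Two lemmas

For a sequence $w=(w_0,\dots,w_n)$, write $\Theta(w)=\sum_{i<n}\theta(w_i,w_{i+1})$. Let $A_i$ be the event that $X$ attains both $w_i$ and $w_{i+1}$, and put $\Delta_i=\Delta_X(w_i,w_{i+1})$. The first lemma does not use the geometry of the space containing the points.

**Lemma 1.** *Suppose that the points attained by each stratum have consecutive indices, and that $P(A_{i-1}\cap A_i)>0$ for $0<i<n$. Suppose also that any two values of $\Delta_i$ on $A_i$ differ by at most $\eta$. Put*
$$
\tau_i=\frac{P(A_{i-1}\setminus A_i)}{P(A_{i-1})}+\frac{P(A_i\setminus A_{i-1})}{P(A_i)},\qquad0<i<n.
$$
*Deleting a set $J$ of pairwise nonadjacent interior points changes $\Theta(w)$ by at most $\eta\sum_{i\in J}\tau_i$. If the events $A_i$ increase, then $\sum_i\tau_i\le\log\{1/P(A_0)\}$. If $P(A_i)\ge q$ for all $i$, then $\sum_i\tau_i\le2/q$.*

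*Proof.* The strata that attain both $w_{i-1}$ and $w_{i+1}$ are those in $A_{i-1}\cap A_i$. Deleting $w_i$ therefore replaces
$$
\mathbb E(\Delta_{i-1}\mid A_{i-1})+\mathbb E(\Delta_i\mid A_i)
\quad\text{by}\quad
\mathbb E(\Delta_{i-1}+\Delta_i\mid A_{i-1}\cap A_i).
$$
If $A'\subseteq A$ and the values of $Z$ on $A$ differ by at most $\eta$, then
$$
|\mathbb E(Z\mid A)-\mathbb E(Z\mid A')|\le\eta\,P(A\setminus A')/P(A).
$$
So the change is at most $\eta\tau_i$. Nonadjacent deletions affect different terms, which proves the first claim.

If the events increase, then $\tau_i=1-P(A_{i-1})/P(A_i)\le\log\{P(A_i)/P(A_{i-1})\}$, and the sum telescopes. In general, each stratum enters and leaves the sequence at most once. The events $A_{i-1}\setminus A_i$ are thus disjoint, as are the events $A_i\setminus A_{i-1}$. This gives the last bound. ∎

**Lemma 2.** *Let $\gamma:[\alpha,\beta]\to\mathcal S$ be a $1$-Lipschitz path on which $p>0$. There is a linear functional $I_\gamma$ on $\mathcal L$, additive over subpaths, such that $|I_\gamma f|\le\mathrm{Lip}(f)(\beta-\alpha)$. If $f=g+c$ is homogeneous, then $I_\gamma f=g\{\gamma(\beta)\}-g\{\gamma(\alpha)\}$.*

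*Proof.* The function $\lambda\mapsto f\{\gamma(\lambda),x\}$ is Lipschitz on the closed set $\{\lambda:\gamma(\lambda)\in D_x\}$. At almost every point of this set it has a derivative $\dot f(\lambda,x)$ relative to the set, with $|\dot f|\le\mathrm{Lip}(f)$. By Fubini's theorem we may define
$$
I_\gamma f=\int_\alpha^\beta\mathbb E\{\dot f(\lambda,X)\mid\gamma(\lambda)\in D_X\}\,d\lambda .
$$
Linearity, additivity and the bound are immediate. For homogeneous $f$, the integrand equals $(g\circ\gamma)'(\lambda)$ almost everywhere, and $g\circ\gamma$ is absolutely continuous. ∎

### S1.2 Proof of Theorem 1

First suppose that $s\le s'\le s+h\mathbf 1$. Interlace the two paths by setting
$$
w_{2k}=y_k(s),\qquad w_{2k+1}=y_k(s'),
$$
and stop after both have reached $\mathbf 1$. This sequence is nondecreasing, and points at most two indices apart are within distance $h$. Under (U) or (T), each stratum attains consecutive points. By (1), Lemma 1 applies with $\eta=\varepsilon h$. Under (U) the events $A_i$ increase and $P(A_0)=p(s)$, while under (T) each has probability at least $q$. In both cases $\sum_i\tau_i\le\Lambda$.

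Deleting the odd interior points gives the sum $-R_h(s)$. Deleting the even interior points gives $\theta(s,s')-R_h(s')$. The two sets of deleted indices are disjoint, so
$$
|R_h(s')-R_h(s)-\theta(s,s')|\le\varepsilon h\Lambda. \tag{S1}
$$

For general $s\le s'$, put $M=\lceil\|s'-s\|/h\rceil$ and $s^l=(s+lh\mathbf 1)\wedge s'$ for $l=0,\dots,M$. All these points lie in $D_x$, and $\sum_l\|s^{l+1}-s^l\|=\|s'-s\|$. Under (U) we also have $p(s^l)\ge p(s)$. By (1),
$$
|\theta(s^l,s^{l+1})-\Delta_x(s^l,s^{l+1})|\le\varepsilon\|s^{l+1}-s^l\|.
$$
Applying (S1) to each step and summing proves (4).

The path defining $R_h(s)$ is obtained from the path defining $R_{h/2}(s)$ by deleting every other point. Lemma 1 gives $|R_h(s)-R_{h/2}(s)|\le\varepsilon h\Lambda/2$. Hence the limit in (2) exists, and (5) follows from (4).

For arbitrary $s,s'\in D_x\cap\Omega_q$, the point $s\vee s'$ also lies in $D_x\cap\Omega_q$. It is within $\|s'-s\|$ of both points. Applying (5) twice completes the proof. ∎

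### S1.3 Proof of Theorem 2 and Corollary 1

It suffices to take $m=2$, because further markers can be made unrestricted and without effect.

*Unidirectional design.* Let $X=B=(B_1,1-B_1)$, with $B_1$ uniform on $[0,1]$, and let $D_b=\{s:s\ge b\}$. Put $z=s_1+s_2-1$. Then $p(s)=z$ for $z\ge0$. Define
$$
f(s,b)=\frac\varepsilon2(s_1-b_1)\log(z\vee q).
$$
On the convex set $D_b\cap D_{b'}$ we have $z\ge|b_1-b_1'|$, and
$$
f(s,b)-f(s,b')=\frac\varepsilon2(b_1'-b_1)\log(z\vee q).
$$
This difference is $(\varepsilon/2)$-Lipschitz in $z$, and $z$ is $2$-Lipschitz in $s$. Thus (1) holds.

Write $\ell=\log(1/q)$. The loop has three legs, each of length $1-q$.

1. Move from $(1,q)$ to $(q,1)$ along the line $z=q$, in steps of length at most $q/2$. Both ends of each step are attainable by a fraction at least $q/2$. The contrasts sum to $\varepsilon(1-q)\ell/2$.
2. Move from $(q,1)$ to $(1,1)$. Among those attaining both levels, $B_1$ is uniform on $[0,q]$. The contrast is $\varepsilon q\ell/4$.
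3. Move from $(1,1)$ to $(1,q)$. Now $B_1$ is uniform on $[1-q,1]$, and the contrast is $-\varepsilon q\ell/4$.

The total contrast is $\varepsilon(1-q)\ell/2$ and the total length is $3(1-q)$. This proves (6).

*Two-sided design.* Let $K=\lfloor1/q\rfloor\ge2$, and let $X$ be uniform on $\{1,\dots,K\}$. Set
$$
D_k=\Big\{s\in\mathcal S:\frac{k-4/3}{K}\le s_1\le\frac{k+1/3}{K}\Big\},\qquad f(s,k)=\varepsilon ks_2 .
$$
Condition (T) holds with $h_0=1/(3K)$. Only consecutive strips intersect, so (1) holds. Traverse the boundary of the square counterclockwise, in steps of length at most $h_0$. The horizontal sides contribute $0$, the right side contributes $\varepsilon K$, and the left side contributes $-\varepsilon$. The length is $4$, and $K-1\ge(K+1)/3>1/(3q)$. This gives $\kappa=1/(12q)$.

The increments of any function $G$ sum to zero around a loop, which proves the last assertion of Theorem 2.

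For Corollary 1, the upper bound follows by taking expectations in Theorem 1. For the lower bound, choose a step $i$ of the first loop uniformly at random. Put $(S_0,S_1)=(w_i,w_{i+1})$, and draw $X$ from its trial law conditional on attaining both levels. Since the loop is closed, $S_0$ and $S_1$ have the same distribution. Dividing (6) by the number of steps gives the claim. ∎

### S1.4 Proof of Theorem 3

Replace $D_x$ by $D_x\cap\Omega$. Let $d_x(w)$ be the distance from $w\in\mathbb R^m$ to $D_x$, with $d_x=\infty$ if $D_x$ is empty. Every step of the construction is linear in $f$, and we prove the bounds for $\mathrm{Lip}(f)\le1$.

**Step I (an exact extension).** For nonempty $D_x$, let $\nu_x(w)$ be the lexicographically first nearest point of $D_x$ to $w$. Define $\nu(w)$ in the same way for $\Omega$. For $y,y'\in\Omega$, let $I(y,y')$ be the functional of Lemma 2, applied to $f$, along the segment from $y$ to $y'$. This segment lies in $\Omega$ by convexity. Put
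$$
H_x(w)=f\{\nu_x(w),x\}+I\{\nu_x(w),\nu(w)\}.
$$
Then $H_x=f(\cdot,x)$ on $D_x$. If $f=g+c$ is homogeneous, then $H_x(w)=g\{\nu(w)\}+c(x)$ for every $w$. Since $\|\nu_x(w)-\nu(w)\|\le2d_x(w)$,
$$
|H_x(w)-H_x(w')|\le\|w-w'\|+3d_x(w)+3d_x(w'). \tag{S2}
$$

**Step II (smoothing).** Say that $x$ attains $(s,\rho)\in\Omega\times[0,2]$ if $d_x(s)\le\rho$. For such pairs define
$$
F(s,\rho,x)=\mathbb E_V\,H_x(s+\rho V),
$$
where $V$ is uniform on $[-1,1]^m$. Let $L=15m$. We claim that, if $x$ attains both $(s,\rho)$ and $(s',\rho')$, then
$$
|F(s,\rho,x)-F(s',\rho',x)|\le L\delta,\qquad\delta=\|s-s'\|\vee|\rho-\rho'|. \tag{S3}
$$

Assume $\rho\ge\rho'$. If $\rho=0$, the claim follows from $\mathrm{Lip}(f)\le1$. Otherwise, let $Q$ and $Q'$ be the two averaging cubes. In each coordinate, the part of the side of $Q$ not covered by the side of $Q'$ has length at most $2\delta$. Uniform points $w\in Q$ and $w'\in Q'$ can therefore be coupled so that
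$$
P(w\ne w')=|Q\setminus Q'|/|Q|\le1\wedge(m\delta/\rho).
$$
Both $d_x(w)$ and $d_x(w')$ are at most $2\rho$, and $\|w-w'\|\le2\rho+\delta$. By (S2), $|H_x(w)-H_x(w')|\le14\rho+\delta$. The expected difference is thus at most $(14m+1)\delta$, which proves (S3).

**Step III (linking along the bandwidth).** Define $\theta$ and $\Theta$ for pairs $(s,\rho)$, with $F$ in place of $f$. For $h\in\{1,1/2,1/4,\dots\}$, let $v_h(s)$ be the sequence $(s,0),(s,h),\dots,(s,2)$, and put
$$
T_hf(s)=\mathbb E\{F(s,2,X)\mid D_X\ne\emptyset\}-\Theta\{v_h(s)\}.
$$
Along this sequence the events $A_i$ increase, and $P(A_0)=p(s)$. By (S3), the contrasts over a step of length $h$ differ between strata by at most $2Lh$. Applying Lemma 1 to $v_{h/2}(s)$ gives
$$
|T_hf(s)-T_{h/2}f(s)|\le Lh\log\{1/p(s)\}.
$$
Hence $Tf(s)=\lim_{h\to0}T_hf(s)$ exists, and
$$
|Tf(s)-T_hf(s)|\le2Lh\log\{1/p(s)\}. \tag{S4}
$$

If $f=g+c$, then $F(s,\rho,x)=G(s,\rho)+c(x)$ for a function $G$ with $G(s,0)=g(s)$. The sum telescopes, and $T_hf(s)=g(s)+\mathbb E\{c(X)\mid D_X\ne\emptyset\}$. So $T$ is exact. If $p(s)=1$, every conditioning event has probability one, and the sum telescopes to give $T_hf(s)=\mathbb Ef(s,X)$.

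**Step IV (comparing two levels).** Let $s\ne s'$, and put $\ell=\log[1/\{p(s)\wedge p(s')\}]$. Choose a dyadic $h\le1$ with $\|s-s'\|\le h<2\|s-s'\|$. Consider the alternating sequence
$$
z=\big((s,0),(s',h),(s,2h),(s',3h),\dots,(s,2)\big).
$$
Because each finite $d_x$ is $1$-Lipschitz, the events $A_i$ increase along $z$. By Lemma 1, deleting the odd or the even interior points of $z$, $v_h(s)$ or $v_h(s')$ changes $\Theta$ by at most $2Lh\ell$.

After deleting odd points, $z$ and $v_h(s)$ coincide. After deleting even interior points, $z$ and $v_h(s')$ differ only in their first and last steps. Each of those four contrasts has absolute value at most $Lh$. Therefore
$$
|\Theta\{v_h(s)\}-\Theta\{v_h(s')\}|\le8Lh\ell+4Lh.
$$
By (S3), the first terms of $T_hf(s)$ and $T_hf(s')$ differ by at most $Lh$. Combining these bounds with (S4) gives $|Tf(s)-Tf(s')|\le Lh(12\ell+5)$, which proves (7). ∎

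### S1.5 Proof of Theorem 4

**Part 1.** For $m=1$ the region is an interval on which $p>0$. Integrating from its left endpoint by Lemma 2 gives an exact rule with amplification at most $1$. In any dimension, if the region has two points, exactness for a coordinate function forces amplification at least $1$.

**Upper bounds in parts 2 and 4.** The upper bound in part 2 follows from Theorem 3. For part 4, the map $f\mapsto R$ is linear and exact, and the heterogeneity of $f$ is at most $2\,\mathrm{Lip}(f)$. For $s\le s'$ in $\Omega_q$, apply (5) with any stratum that attains $s$. This gives
$$
|R(s')-R(s)|\le\{3+2\log(1/q)\}\,\mathrm{Lip}(f)\,\|s'-s\|.
$$
For other pairs, passing through $s\vee s'$ at most doubles the bound.

**Upper bound in part 3.** The function $p$ is upper semicontinuous, by Fatou's lemma and closedness of $D_x$. Hence $\Omega_q$ is a compact upper set in $\mathcal S$, which we may assume is nonempty. For $s\in\mathbb R^2$ define
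$$
u(s)=s_1-s_2,\qquad\zeta(s)=\max_{y\in\Omega_q}\min_j(s_j-y_j).
$$
The function $\zeta$ is nondecreasing and $1$-Lipschitz, and $\zeta(s+z\mathbf 1)=\zeta(s)+z$. So $s-\zeta(s)\mathbf 1$ depends only on $u=u(s)$, and equals
$$
\gamma(u)=\big(u-\zeta(u,0),\,-\zeta(u,0)\big).
$$
The path $\gamma$ is $1$-Lipschitz. If $s\in\Omega_q$, then $\zeta(s)\ge0$, and $\gamma\{u(s)\}$ lies between a point of $\Omega_q$ and $s$. Thus $\gamma$ maps the compact interval $J=u(\Omega_q)$ into $\Omega_q$.

Let $\mathrm{Lip}(f)\le1$. For $w\in J$, let $V(w)$ be the integral in Lemma 2 along $\gamma$, from the left endpoint of $J$ to $w$. Outside $J$, redefine $\gamma$ and define $V$ by their values at the nearest endpoint. Both functions are $1$-Lipschitz.

Fix $s\in\Omega_q$, and write $u=u(s)$ and $\zeta=\zeta(s)$. For $|w-u|\le\zeta$ we have $\gamma(w)\le\gamma(u)+\zeta\mathbf 1=s$. Put
$$
\Gamma(s,w)=V(w)+\mathbb E\big[f(s,X)-f\{\gamma(w),X\}\mid\gamma(w)\in D_X\big].
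$$
Let $Tf(s)$ be the mean of $\Gamma(s,w)$ for $w$ uniform on $[u-\zeta,u+\zeta]$, which is a point mass when $\zeta=0$. This rule is linear and exact. Since $\|s-\gamma(w)\|\le2\zeta$, we have $|\Gamma(s,w)-V(u)|\le3\zeta$.

Now take $s'\in\Omega_q$ at distance $\delta$ from $s$, with corresponding values $u'$ and $\zeta'$, and assume $\zeta\ge\zeta'$. Then $|u-u'|\le2\delta$ and $\zeta-\zeta'\le\delta$. If $\zeta=0$, then $|Tf(s)-Tf(s')|\le2\delta$.

Otherwise, the part of the first interval outside the second has length at most $3\delta$. The two uniform points can be coupled to differ with probability at most $1\wedge\{3\delta/(2\zeta)\}$. When they agree, the values of $\Gamma$ differ by at most $\delta$. When they do not, the values differ by at most $6\zeta+2\delta$. Hence $|Tf(s)-Tf(s')|\le\delta+9\delta+2\delta=12\delta$.

**Lower bound in part 3.** Take two equally likely strata, with $D_1=\{s_2\ge1/2\}$ and $D_2=\{s_1\ge1/2\}$. Then $\Omega_q=D_1\cup D_2$. Write $f=(f_1,f_2)$, and let $T$ be exact with amplification $W$. Define
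$$
o=(\tfrac12,\tfrac12),\qquad y=(\tfrac12,1),\qquad y'=(1,\tfrac12),\qquad z=(\tfrac14,\tfrac34),
$$
and let $g(s)=s_1\wedge\frac12$ and $\phi(s)=s_1\vee s_2$.

The function $g$ is constant on $D_2$, so $\mathrm{Lip}(g,g\pm\phi)\le1$. Each of $y$ and $o$ is at distance $1/4$ from $z$, and $g$ rises by $1/4$ from $z$ to either point. By linearity and exactness, $T(0,\phi)$ changes by at most $(W-1)/4$ from $z$ to either point. Hence
$$
|T(0,\phi)(y)-T(0,\phi)(o)|\le(W-1)/2.
$$
The symmetric argument gives the same bound for $T(\phi,0)$ between $y'$ and $o$.

Let $f=(\phi,-\phi)$, which equals both $(\phi,\phi)-2(0,\phi)$ and $-(\phi,\phi)+2(\phi,0)$. Then
$$
Tf(y)-Tf(o)\ge\tfrac12-(W-1),\qquad Tf(y')-Tf(o)\le-\tfrac12+(W-1).
$$
Since $\|y-y'\|=1/2$, we obtain $W/2\ge3-2W$, so $W\ge6/5$.

**Lower bounds in parts 2 and 4.** We reduce both to a statement about the grid $\mathcal G=\{0,\dots,N\}^2$. Write $\nabla_jg(y)=g(y+e_j)-g(y)$, and let $v=(v_1,v_2)$ denote values on the horizontal and vertical edges of $\mathcal G$. Bounds of the following type are known; see Dilworth et al. (2023) for discrete tori. We include a direct proof. It uses the classical fact that pure second derivatives do not control the mixed derivative in the supremum norm (de Leeuw and Mirkil, 1964).

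**Lemma 3.** *Let $N\ge2$, and let $U$ be a linear map from edge values to functions on $\mathcal G$. Suppose that $U(\nabla g)-g$ is constant for every $g$, and that $\|\nabla Uv\|_\infty\le M\|v\|_\infty$ for every $v$. Then $\log(N^2/3)\le CM$.*

*Proof.* Let
$$
\Psi(y)=y_1y_2\log\frac{N^2}{1+y_1^2+y_2^2}.
$$
Differentiation gives $|\partial_j^2\Psi|\le3$ everywhere, and $|\partial_j\Psi|\le CN$ on $[-N,N]^2$. Also, $\nabla_1\nabla_2\Psi(0)=\log(N^2/3)$.

For $w\in\mathcal G$, put $\Psi^w=\Psi(\cdot-w)$, $H^w=U(\nabla_1\Psi^w,0)$ and $\widetilde H^w=U(0,\nabla_2\Psi^w)$. Then $H^w+\widetilde H^w-\Psi^w$ is constant. For $w\in\{0,\dots,N-1\}^2$, it follows that
$$
\nabla_1\nabla_2H^w(w)+\nabla_1\nabla_2\widetilde H^w(w)=\log(N^2/3). \tag{S5}
$$
Decompose the first term as
$$
\big\{\nabla_2H^{w+e_1}(w+e_1)-\nabla_2H^w(w)\big\}+\nabla_2(H^w-H^{w+e_1})(w+e_1).
$$
The last summand has absolute value at most $3M$, because $\nabla_1\Psi^w-\nabla_1\Psi^{w+e_1}$ is a pure second difference of $\Psi$. The expression in braces telescopes over $w_1$. Each boundary term is at most $CMN$ in absolute value, so the average over $w$ is at most $CM$. The same argument with the coordinates exchanged applies to $\widetilde H^w$. Averaging (S5) over $w$ proves the lemma. ∎

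We now construct the designs. For $x,y\in\mathcal G$, let $g_x^v(y)$ be the signed sum of $v$ along the grid path from $x$ to $y$ that first moves horizontally and then vertically. Extend $g_x^v$ to $[0,N]^2$ by bilinear interpolation, and then to $\mathbb R^2$ by coordinatewise projection onto that square. This construction is linear in $v$ and has three properties.

* If $v=\nabla g$, then $g_x^v=g-g(x)$, with $g$ extended in the same way.
* For $\rho\ge1$, $|g_x^v|\le C\rho\|v\|_\infty$ within distance $\rho$ of $x$.
* Within distance $2$ of $x$, $g_x^v$ is $C\|v\|_\infty$-Lipschitz, because the grid values involved are bounded by $C\|v\|_\infty$.

As before, additional markers are made unrestricted and without effect.

*Design for part 2, with $m=2$.* Let $h=1/N$, and let $X$ be uniform on $\{0,\dots,N-1\}^2$. Set
$$
D_x=h(x+[0,1]^2),\qquad f^v(s,x)=h\,g_x^v(s/h),\qquad s^y=hy .
$$
Then $p\ge N^{-2}$ on $\mathcal S$, and $\mathrm{Lip}(f^v)\le C\|v\|_\infty$.

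*Design for part 4, with $m=3$.* Let $h=1/(2N)$, and let $X$ be uniform on $\mathcal G$. Set
$$
s^y=h(y_1,\,y_2,\,2N-y_1-y_2),\qquad D_x=\{s:s\ge s^x\}.
$$
Then $p(s^y)=(N+1)^{-2}$. With $u=(s_1,s_2)/h$ and $\zeta=(s_1+s_2+s_3-1)/h$, define
$$
f^v(s,x)=h\int_{[0,1]^2}g_x^v(u+\zeta w)\,dw.
$$
For $s\in D_x$, the coordinates of $s-s^x$ are nonnegative and sum to $h\zeta$. Hence $0\le u_j-x_j\le\zeta$, and the averaging square lies within distance $2\zeta$ of $x$.

For $\zeta\le1$, the third property shows that the integral is $C\|v\|_\infty$-Lipschitz in $(u,\zeta)$. For $\zeta\ge1$, the integral is a mean over a square of side $\zeta$. Its derivatives in $u$ and $\zeta$ are at most $C/\zeta$ times the supremum of $|g_x^v|$ on that square, and so at most $C\|v\|_\infty$ by the second property. Since $D_x$ is convex and $(u,\zeta)$ is $(3/h)$-Lipschitz in $s$, we again have $\mathrm{Lip}(f^v)\le C\|v\|_\infty$.

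*Conclusion.* In both designs, $\|s^{y+e_j}-s^y\|=h$. When $v=\nabla g$, the first property gives $f^v(s,x)=G(s)-hg(x)$ for a Lipschitz function $G$ with $G(s^y)=hg(y)$.

For small $q$, choose $N=\lfloor q^{-1/2}\rfloor-1$. The first design then has $p\ge q$ on $\mathcal S$, and in the second every $s^y$ lies in $\Omega_q$. Given an exact linear rule $T$, the map
$$
Uv(y)=h^{-1}Tf^v(s^y)
$$
satisfies the assumptions of Lemma 3 with $M=C\|T\|$. Thus $\|T\|\ge c\log(1/q)$ for all $q$ below an absolute constant. For larger $q$, the bound follows from $\|T\|\ge1$ after reducing $c$. ∎

### S1.6 Proof of Proposition 1

Fix $k$ and $y\in\{y_k,y_{k+1}\}$, and condition on a training fold. On the event $B\le y_k$, suppressing arguments,
$$
\mathbb E\{\widehat\xi(y)-\xi(y)\mid X\}
=\Big\{\log\frac{\widehat r}{r}+\frac{r-\widehat r}{\widehat r}\Big\}
+\frac{(\pi-\widehat\pi)(r-\widehat r)}{\widehat\pi\,\widehat r}.
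$$
By condition (ii) and Taylor's theorem, the term in braces is $O\{(\widehat r-r)^2\}$. By condition (iii) and the Cauchy–Schwarz inequality, $I(B\le y_k)\{\widehat\xi(y)-\xi(y)\}$ has conditional mean $o_p(n^{-1/2})$. Its conditional variance is $o_p(1)$. Chebyshev's inequality on each fold then shows that its empirical mean is $o_p(n^{-1/2})$.

We may therefore replace $\widehat\xi$ by $\xi$ in $\widehat R_h(s)$. Since $\mathbb E\{\xi(y)\mid X\}=f(y,X)$, the $k$th term is a ratio of sample means with limit $\theta(y_k,y_{k+1})$. Its denominator converges to $p(y_k)\ge p(s)>0$. Linearizing these finitely many ratios gives $\varphi_s$.

The influence functions are bounded, so the multivariate central limit theorem applies. Their plug-in estimates converge in empirical mean square, which gives consistency of the covariance estimator. ∎

## S2 Regularity conditions for Proposition 1

**(i) Cross-fitting.** The sample is split into a fixed number of folds of comparable size. For each fold, $\widehat\pi$ and $\widehat r$ are fitted on the other folds.

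**(ii) Bounds.** For some $c_0>0$ and every level $y$ on the path from $s$, the functions $\pi(y\mid X)$ and $r(y,X)$, and their estimates, lie in $[c_0,1]$ on the event $B\le y$.

**(iii) Rates.** Let $\|\cdot\|_2$ be the $L_2(P)$ norm on $\{B\le y\}$, maximized over the levels $y$ on the path. Then
$$
\|\widehat\pi-\pi\|_2=o_p(1),\qquad
\|\widehat r-r\|_2\big(\|\widehat r-r\|_2+\|\widehat\pi-\pi\|_2\big)=o_p(n^{-1/2}).
$$
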